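# A Short Proof of HLF-D Optimality among Strictly Work Conserving Policies with Flow-Line Regeneration

Claude

*Autonomous unpublished manuscript*

*Abstract*—Sinha and Roy state that Deadline-aware Highest Latency First (HLF-D) maximizes the expected utility of information in a symmetric sensor-actuator network whose broken flow-lines regenerate. Their proof compares sorted, zero-padded lists in four cases, each with four subcases. We replace it with one set inclusion and one summation. The setting is as follows: arrivals, first deadlines and channel states do not depend on the policy; deadline conflicts are resolved by unpenalized utility; and regenerated samples are worth less than first-attempt samples. In this setting we obtain a sample-path inequality for every policy. It yields optimality among the policies that the original proof compares, namely those that waste no usable slot while a sample is outstanding. Two four-sensor examples show that broader readings of the theorem are false. It can fail if a competitor may idle while a flow-line is under repair, or if a tardiness penalty may reorder deadline conflicts.

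*Index Terms*—Age of Information, Utility of Information, Deadline, Greedy Scheduling, Sample-Path Comparison.

## I. INTRODUCTION

An industrial controller needs sensor updates that are both recent and on time. Recency is commonly measured by the Age of Information [3], and timeliness is imposed through deadlines. The two demands compete on a shared channel, because the sample that has waited longest need not be the one about to expire.

### A. Background and Motivation

HLF-D serves a sample that is about to expire if there is one, and the oldest sample otherwise. Sinha and Roy introduced it in [2] for networks in which a missed deadline permanently breaks a flow-line (a sensor-actuator loop). Theorem-I of [1] asserts that it stays optimal when broken flow-lines are repaired.

The proof in [1] sorts the waiting samples of two policies by priority and compares them position by position. Most of its length goes into following the positions as samples become critical, drop and return. We show that positions need not be followed. While HLF-D keeps an old sample waiting, it serves a younger one only when a deadline forces it to, and a competitor cannot keep that younger sample either.

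### B. Related Literature

The closest works are [1] and [2], which contain the only earlier optimality arguments for HLF-D known to us. The model, the policy, the reduction to a slot-by-slot comparison and the observation that HLF-D never drops a sample come from them.

Reference [4] proves greedy age-optimality in symmetric networks by coupling channel states. Paper [5] uses coupling and forward induction on sorted age vectors. Sample-path comparisons restricted to one priority class of jobs appear in [6]. Promoting a job when its laxity reaches zero is an established real-time technique; see [7]. Our summation step, which subtracts a threshold from every term, is the familiar device behind the Neyman–Pearson lemma [8]. No result of these papers is used in our proofs.

### C. Contribution

All results are under Assumptions I–III of sec III: common input, conflict resolution by utility, and lower utility after regeneration. Only Example 2 departs from them.

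- *A short proof of Theorem-I of [1].* It allows any channel sequence, arbitrary reset times, simultaneous deadlines and arbitrary tie-breaking. It needs no sorting or padding, and it never tracks a regenerated sample.
- *An inequality valid for every policy.* It also gives the theorem of [2], and optimality among all policies when sleeping sensors are credited with full utility.
- *Two necessary clarifications of the statement.* Paper [1] does not formally define "admissible". It also proposes a tardiness penalty that appears in neither its objective nor its proof. We use the class of policies that its proof compares, and the unpenalized conflict rule of [2]. The theorem is false with ordinary work conservation in place of the former (Example 1), or with the penalized rule in place of the latter (Example 2).

### D. Organization

Sec II gives the model, and sec III the objective and assumptions. Sec IV contains the whole proof. Sec V gives consequences and counterexamples, and sec VI concludes.

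### E. Notation

A superscript names the policy, and $H$ stands for HLF-D. The letters $x,y,z$ denote samples, and $s,t$ denote slots. States are read at the beginning of a slot, after arrivals and before service.

## II. SYSTEM MODEL

There are $M$ sensors sharing one channel over slots $t=1,\dots,T$. The channel is ON ($ch_t=1$) with probability $p$, and OFF ($ch_t=0$) otherwise. A policy may serve one active sample in an ON slot, and none in an OFF slot.

Each sensor is *sleeping*, *active* or *hibernating*. When a sensor wakes, a new sample $y$ arrives and begins its *first attempt*. The sample has an arrival slot $a_y$ and a deadline slot $d_y\ge a_y$, and its latency at slot $t$ is $t-a_y$. The sensor may refresh the contents of $y$ while it waits, but this does not reset the latency. Samples present initially have $a_y\le 1$ and are active in their first attempt. Once a sample is served, its sensor sleeps.

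An active sample is *critical* when its current deadline is the present slot. The Conflict Avoidance (CA) mechanism treats critical samples as follows.

- In an ON slot with critical samples, exactly one of them is declared *hard*. **The hard sample is either served or dropped in that slot.**
- All other critical samples, including all those in an OFF slot, have their deadlines postponed by one slot.

Thus an active first-attempt sample $y$ is critical at slot $t$ exactly when $t\ge d_y$, whatever the policy.

After a drop, the sensor hibernates for a reset time. The sample then becomes active again, with a new deadline and its attempt number increased by one. We call it *regenerated*. Reset times and new deadlines are arbitrary, and a reset time may be infinite.

## III. MATHEMATICAL FORMULATIONS

An active sample $y$ has utility $U_{t,y}>0$. In its first attempt,

$$U_{t,y}=u(t-a_y), \tag{1}$$

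where $u$ is a strictly decreasing function common to all sensors. The particular choice in [1] is

$$U=k\,\big[(\xi-1)D_{max}+L+1\big]^{-\beta},\qquad k,\beta>0. \tag{2}$$

Here $\xi$ is the attempt number, $L$ is the latency within that attempt, and $D_{max}$ is the largest possible relative deadline. The laxity factor in [1, eq. (17)] equals 1 for active samples and is omitted.

Let $S_t^\pi$ be the set of active samples under policy $\pi$. With a common weight $\alpha>0$, the objective is to maximize $E[O_T^\pi]$, where

$$O_T^\pi=\frac{k\alpha}{TM}\sum_{t=1}^T V_t^\pi,\qquad V_t^\pi=\sum_{y\in S_t^\pi}U^\pi_{t,y}. \tag{3}$$

***Assumptions:***

**I.** *The initial state, the channel states, and the arrival slots and first deadlines of new samples are the same for all policies.* This is Assumption I of [2]. It is used in [1] through its Assumption I and the common arrival set in its eqs. (23) and (27). By symmetry, it does not matter which sensor carries a given sample.

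**II.** *CA declares hard a critical sample of highest utility, with ties broken arbitrarily.* This is the rule of [2, sec III]. A penalty that leaves the ranking unchanged makes no difference.

**III.** *The utility of a regenerated sample is below that of any first-attempt sample, under any policy and in any slot.* This is the attempt-number condition in [1, eq. (13)], as used in Case 1 of that proof. Formula (2) satisfies it when $D_{max}$ bounds all relative deadlines, postponed ones included, since then $L<D_{max}$.

***Admissible policies:*** Let $R_t^\pi$ be the number of *outstanding* samples, that is, those active or hibernating. This is the length of the zero-padded active list of [1]. A policy is *admissible*, or *strictly work conserving*, if it serves a sample in every ON slot with $R_t^\pi>0$. Let $\Pi$ be the class of these policies. If $r_t$ new samples arrive at slot $t$, then

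$$R_{t+1}^\pi\ \ge\ \max(0,R_t^\pi-ch_t)+r_{t+1},\qquad\text{with equality for }\pi\in\Pi. \tag{4}$$

So all admissible policies have the same $R_t$ and serve in the same slots. This is the situation treated in [1]. In all four of its cases, the competitor serves an actual sample when HLF-D does, and the two padded lists in its eqs. (21) and (22) have equal length.

***Ties in CA:*** Give the samples distinct numerical labels. Two critical first-attempt samples with the same arrival slot are interchangeable: their utilities are equal, and both stay critical until served or dropped. Exchanging their labels from the current slot onward changes no $V_t$ or $|S_t|$. Doing this slot by slot in each run, we may assume that CA resolves such ties in favor of the lower label.

By (1) and Assumptions II and III, CA then obeys the same rule under every policy:

> **(CA)** If some first-attempt sample is critical in an ON slot, the hard sample is the first of the critical first-attempt samples in the fixed order "later arrival first, then lower label".

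## IV. OPTIMALITY OF DEADLINE-AWARE HIGHEST LATENCY FIRST ALGORITHM

**Definition:** *In an ON slot, HLF-D serves the hard sample if there is one. Otherwise it serves an active sample of highest latency, if any, breaking ties arbitrarily.*

HLF-D never drops a sample. Hence all its outstanding samples are active and in their first attempt. In particular, $|S_t^H|=R_t^H$ and $H\in\Pi$.

***Lemma-I:*** *Under Assumptions I–III, fix any policy $\pi$, a sample path, a slot $t$ and a sample $x\in S_t^H$. Let $Y_s$ be the set of first-attempt samples $y\in S_s^\pi$ with $a_y>a_x$. Then $Y_s\subseteq S_s^H$ for $1\le s\le t$.*

***Proof:*** We use induction on $s$. The claim holds at $s=1$, and new samples join both systems together. A sample leaves $S^H$ only by being served. So it suffices to show that if $Y_s\subseteq S_s^H$, and $H$ serves some $y\in Y_s$ at a slot $s<t$, then $y\notin Y_{s+1}$.

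Since $a_x<a_y\le s<t$, the older sample $x$ is waiting under $H$ at slot $s$. Therefore $H$ serves $y$ only because $y$ is hard.

Then $y$ is also critical under $\pi$. By (CA), the hard sample $z$ of $\pi$ is in its first attempt, and it equals or precedes $y$ in the fixed order. Thus $a_z\ge a_y>a_x$, which gives $z\in Y_s\subseteq S_s^H$. So $z$ is also critical under $H$, where $y$ comes first. Hence $z=y$.

Consequently $\pi$ serves or drops $y$ at slot $s$. Either event ends its first attempt, so $y\notin Y_{s+1}$. ∎

***Theorem-I:*** *Consider the symmetric network with an unreliable channel and flow-line regeneration, under Assumptions I–III. Let $m_t$ be the least utility in $S_t^H$, with $m_t=u(0)$ if $S_t^H$ is empty. For every policy $\pi$, every sample path and every slot $t$,*

$$V_t^\pi-V_t^H\ \le\ m_t\big(|S_t^\pi|-|S_t^H|\big). \tag{5}$$

*In particular, $V_t^\pi\le V_t^H$ for every admissible $\pi$, and*

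$$E[O_T^H]=\max_{\pi\in\Pi}E[O_T^\pi].$$

***Proof:*** If $S_t^H$ is empty, (5) holds because no utility exceeds $u(0)$. Otherwise apply Lemma-I to an oldest sample $x\in S_t^H$, whose utility is $m_t$.

A sample of $S_t^\pi\setminus Y_t$ is regenerated or arrived no later than $x$, so its utility is at most $m_t$. The samples of $Y_t$ belong to $S_t^H$ with the same utilities, and every utility in $S_t^H$ is at least $m_t$. Therefore

$$\sum_{y\in S_t^\pi}\big(U^\pi_{t,y}-m_t\big)\ \le\ \sum_{y\in Y_t}\big(u(t-a_y)-m_t\big)\ \le\ \sum_{y\in S_t^H}\big(U^H_{t,y}-m_t\big),$$

which is (5).

For $\pi\in\Pi$, (4) gives $|S_t^\pi|\le R_t^\pi=R_t^H=|S_t^H|$, so $V_t^\pi\le V_t^H$. Summing over $t$ and taking expectations completes the proof. ∎

## V. RESULTS AND DISCUSSION

The proof uses no property of the channel distribution. It also applies to randomized competitors and to competitors that know the future. Inequality (5) has two further consequences.

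***Corollary-I (the theorem of [2]):*** *Under Assumptions I and II, suppose that dropped flow-lines never return. Then HLF-D maximizes $E[O_T^\pi]$ among the policies that serve in every ON slot having an active sample.*

***Proof:*** Assumption III is vacuous here. Such policies satisfy $|S_{t+1}^\pi|\le\max(0,|S_t^\pi|-ch_t)+r_{t+1}$, with equality for $H$. By induction $|S_t^\pi|\le|S_t^H|$, and (5) applies. ∎

***Corollary-II:*** *Under Assumptions I–III, credit each sleeping sensor with utility $u(0)$. Then HLF-D maximizes the resulting total $V_t^\pi+u(0)(M-R_t^\pi)$ among all policies, in every slot and on every sample path.*

***Proof:*** By (4) and induction, $R_t^\pi\ge R_t^H$. Since $|S_t^\pi|\le R_t^\pi$, $|S_t^H|=R_t^H$ and $0<m_t\le u(0)$, inequality (5) gives $V_t^\pi-V_t^H\le u(0)(R_t^\pi-R_t^H)$. ∎

We now show that the two broader readings of the theorem are false. Both examples use (2) with $k=\beta=1$, $D_{max}=20$ and $p=1$. Each has four samples from four different sensors. A served sensor sleeps past the horizon, so Assumption I holds.

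***Example 1 (ordinary work conservation is not enough):*** Let $T=4$. Samples $A,B,C,D$ have

$$(a,d)=(1,1),\ (0,10),\ (3,10),\ (4,10),$$

respectively. A dropped sample hibernates for one slot and returns with deadline slot 10.

Compare HLF-D with plain Highest Latency First (HLF), which always serves the active sample that first arrived earliest. HLF serves $B$ in slot 1 and drops $A$. It has nothing to serve in slot 2, and it serves the regenerated $A$ in slot 3.

TABLE-I. Active samples and their total utility in Example 1

| Slot | $S_t^H$ | $V_t^H$ | $S_t^{HLF}$ | $V_t^{HLF}$ |
|---|---|---|---|---|
| 1 | $A,B$ | $3/2$ | $A,B$ | $3/2$ |
| 2 | $B$ | $1/3$ | none | $0$ |
| 3 | $C$ | $1$ | $A,C$ | $22/21$ |
| 4 | $D$ | $1$ | $C,D$ | $3/2$ |
| Total | | $23/6$ | | $85/21$ |

HLF never idles while a sample is active, yet it wins by $3/14$. With independent channel states, both expected totals are polynomials in $p$, so HLF also wins for all $p$ sufficiently close to 1.

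The cause is that objective (3) rewards waiting samples, and the lost slot lengthens the later queue. The inequality $|S_t^\pi|\le|S_t^H|$, asserted in [1] just before Case 1, therefore needs a hypothesis such as admissibility.

That inequality is exactly what the slot-by-slot comparison requires. Fix the decisions in two runs that satisfy Assumptions I–III with utility (2). Then $V_t^\pi\le V_t^H$ holds for all $\beta>0$ if and only if $|S_t^\pi|\le|S_t^H|$. Sufficiency follows from (5). Necessity follows because $V_t\to k|S_t|$ as $\beta\to0$.

***Example 2 (the penalty must not reorder conflicts):*** Paper [1] proposes ranking a tardy critical sample by $(1-\psi)U$ instead of $U$. For a first-attempt sample with deadline parameter $D^1$ and lateness $Lt$, its illustrative choice is $\psi=(T-D^1-Lt)^{-10/T}$. Take $T=100$, so that $\psi>100^{-1/10}>1/2$. Let $A,B,C,D$ have

$$(a,d)=(1,3),\ (1,10),\ (2,2),\ (2,2),$$

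respectively. In slot 1, HLF-D may serve either $A$ or $B$. In slot 2 it serves one of the identical samples $C,D$, say $D$, and $C$ becomes tardy.

- If $A$ was served first, then $C$ is served in slot 3. Sample $B$ remains, and $V_4=1/4$.
- If $B$ was served first, then $A$ and $C$ are both critical in slot 3. Their ranks are $1/3$ and $(1-\psi)/2<1/4$, so $A$ is served. Sample $C$ remains, and $V_4=1/3$.

The two runs have equal $V_t$ in every other slot, and both are admissible. So under the penalized rule, HLF-D with arbitrary tie-breaking is not optimal.

## VI. CONCLUSION

Under Assumptions I–III, the optimality of HLF-D among strictly work conserving policies rests on one fact. HLF-D holds every first-attempt sample of a competitor that is younger than its own oldest sample. The competitor's other samples, regenerated or not, are worth no more than that oldest one, so only their number matters. The resulting inequality holds for every policy. The two examples show that the theorem does not extend to ordinary work conservation or to penalized conflict resolution.
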